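# The Worst-Case Cost of Exploration in the Entropy-Regularized Regime-Switching Consumption-Investment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much expected utility an investor can lose by following the optimal entropy-regularized policy in a regime-switching market with $N$ risky assets, horizon $T$ and temperature $\lambda$. Under logarithmic utility the loss is about $(N+1)T\lambda/2$. We show that no bound of this order holds uniformly over concave utilities. If the market price of risk has size $\vartheta$, the worst loss over normalized utilities is asymptotically
$$\frac{NT}{2}\,\lambda\,\ln\Big(N+\ln^+\frac1{\max\{\lambda,\vartheta\}}\Big).$$
The iterated logarithm already occurs within the power utility family. When the market price of risk stays away from zero, the loss is $O(\lambda)$ with a constant independent of the utilities. We also prove that the exploratory value converges to the classical value at rate $O(\lambda\ln(1/\lambda))$ for all concave utilities. The best constant is $(N+1)T$, twice the logarithmic one.

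**Key words.** Stochastic control, entropy regularization, consumption-investment, regime switching, cost of exploration, lower bounds

**MSC codes.** 93E20, 91G10

## 1. Introduction

In Merton's problem [9], an investor divides wealth among consumption, a bank account and $N$ risky assets so as to maximize expected utility. Bull and bear markets are modeled by letting a Markov chain drive the coefficients [11]. The reinforcement learning formulation of Wang, Zariphopoulou and Zhou [13] randomizes the actions and rewards their entropy at a temperature $\lambda>0$. The expected utility that the resulting policy gives up is called the *cost of exploration*.

Hu, Li, Li and Zeng [5] formulate the regime-switching consumption-investment problem in this way for general utilities. They compare it quantitatively with the classical problem under logarithmic utility, where the two values differ by $\frac{N+1}2T\lambda\ln(1/\lambda)+O(\lambda)$. A direct computation from their solution gives the cost $\frac{N+1}2T\lambda+o(\lambda)$.

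Other solvable models obey the same law of $\lambda/2$ per unit of time and per action coordinate [1, 7, 13, 14]. In static optimization, a linear objective on any convex body loses at most $\lambda$ per coordinate [6]. Vanishing-temperature estimates are also known for power utility with a wealth-dependent temperature [8], and for general control problems with regular data [10, 12]. To our knowledge, no bound on the cost has been available for general utilities.

This paper determines how far the logarithmic results extend.

First, we bound the cost for all concave utilities, without assuming that an optimizer or a classical HJB solution exists. The difficulty is that the entropy of portfolio *weights* is not concave in wealth and invested *amounts*. We overcome it by combining two strategies with a weight that is itself a martingale.

Second, we construct utilities that attain the bound, including its leading constant. The linear law fails by a factor $\ln\ln(1/\lambda)$ when the risk premium vanishes, and by a factor $\ln N$ in every large market with bounded interest rate and Sharpe ratio. Power utility attains a fraction $1/e$ of the worst case in the first setting. The construction builds on the observation of [2, 4] that, without consumption, Gaussian policies of large variance make the problem ill posed when utility is bounded below. The consumption entropy of [5] restores a finite value, and our lower bounds measure what remains of that instability.

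Third, we extend the value convergence of [5] to all concave utilities and find its sharp constant.

Section 2 sets up the model and states the main theorem. Section 3 proves upper bounds, Section 4 proves lower bounds, and Section 5 concludes. Longer proofs are in the appendices.

**Notation.** We write $\tau=T-t$ and $\langle f\rangle=\mathbb E\int_0^Tf_t\,dt$. Covariation is denoted by $[\cdot,\cdot]$ and the Euclidean norm by $|\cdot|$. Constants $C$ depend only on $T$ and on upper bounds for the interest rate and the market price of risk. In particular, they do not depend on $N$, $\lambda$ or the utilities.

## 2. Model formulation

### 2.1. Classical consumption-investment problem

Let $\alpha$ be a finite-state Markov chain with generator $Q$ and a fixed initial state, and let $W$ be an independent $N$-dimensional Brownian motion. The interest rate $r$, market price of risk $\theta$ and volatility matrix $\sigma$ are bounded Borel functions of $(t,\alpha_t)$, and $\sigma\sigma^\top$ is uniformly positive definite. Set
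$$\vartheta_-=\inf|\theta|,\qquad \vartheta_+=\sup|\theta|,\qquad \kappa=e^{-T\sup|r|}.$$

Portfolio weights $u$ give the exposure $\varphi=X\sigma^\top u$. A classical strategy is a pair $(c,\varphi)$ adapted to $(W,\alpha)$, with $c\ge0$, whose wealth
$$dX=(rX+\theta\cdot\varphi-c)\,dt+\varphi\cdot dW,\qquad X_0=x,$$
stays nonnegative.

A *utility pair* consists of continuous functions $U_1(t,z)$ and $U_2(z)$ that are nondecreasing and concave in $z>0$. They are extended to $z=0$ by limits. The pair is *regular* if it also satisfies the assumptions of [5]: strict monotonicity, strict concavity, continuous marginal utilities and the Inada conditions.

Let $V^{cl}(x)$ be the supremum of $\mathbb E[\int_0^TU_1(t,c_t)dt+U_2(X_T)]$. An expected utility with infinite negative part is $-\infty$. We take the initial wealth as the unit of money and assume $V^{cl}:=V^{cl}(1)<\infty$. The scale of the utilities is measured by
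$$S=V^{cl}(1)-V^{cl}(1/2).$$

### 2.2. Exploratory consumption-investment problem

For a density $\pi_t$ of the action $(c,u)\in(0,\infty)\times\mathbb R^N$, let $h_t$ be the entropy of its $c$-marginal, and set
$$\bar c=\int c\,\pi,\quad m=\int\sigma^\top u\,\pi,\quad a=\int|\sigma^\top u-m|^2\pi,\quad v=a+|m|^2,\quad k=\bar c/X.$$
The exploratory wealth equation of [5] is
$$dX=X(r+\theta\cdot m-k)\,dt+X\sqrt v\,d\tilde W,\qquad X_0=1.\tag{2.1}$$

**Definition 2.1 (Admissible policy).** A policy is a progressively measurable family of densities $\pi_t$ on a filtered space on which $\tilde W$ is a Brownian motion and $\alpha$ is a Markov chain with generator $Q$. We require that $X>0$ on $[0,T)$ and that $\bar c+v$ be locally integrable there. We also require that $h_t$, $\ln a_t$ and the entropy of $\pi_t$ be $dt\otimes\mathbb P$-integrable.

This open-loop class, in the spirit of [13], contains the class $\Pi$ used in [5]. That class consists of locally Lipschitz feedback policies with $k$, $v$ and $1/v$ bounded and with a growth bound on the entropy. Our upper bounds concern the open-loop class. Our lower bounds hold for both classes.

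After adding independent Brownian motions to the space, we may write, as in [3],
$$\sqrt v\,d\tilde W=m\cdot dW+\sqrt a\,dB,\tag{2.2}$$
where $(W,B)$ is a Brownian motion. Conversely, dynamics written with several noises reduce to (2.1) by Lévy's theorem.

Let $\xi=e^{-\int r\,dt}\mathcal E(-\int\theta\cdot dW)$. Then $\xi X+\int\xi\bar c\,dt$ is a nonnegative local martingale. Hence $X_T=\lim_{t\uparrow T}X_t$ exists and $\langle\xi\bar c\rangle\le1$.

Define
$$\mathcal U(\pi)=\Big\langle\int U_1\pi\Big\rangle+\mathbb EU_2(X_T),\qquad \mathcal H(\pi)=-\Big\langle\int\pi\ln\pi\Big\rangle,$$
$$J^\lambda=\mathcal U+\lambda\mathcal H,\qquad V^\lambda=\sup_\pi J^\lambda(\pi).$$
The *loss* of a policy is $L(\pi)=V^{cl}-\mathcal U(\pi)$, and its *suboptimality* is $\Delta(\pi)=V^\lambda-J^\lambda(\pi)$.

The maximum entropy property of the Gaussian law gives
$$\mathcal H(\pi)\le H_0+\langle h\rangle+\tfrac N2\langle\ln a\rangle,\qquad H_0=\big\langle\tfrac N2\ln\tfrac{2\pi e}N-\ln|\det\sigma|\big\rangle.\tag{2.3}$$
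Equality holds when $u$ is Gaussian with covariance $\frac aN(\sigma\sigma^\top)^{-1}$ and is independent of $c$. We call such policies *Gaussian*. Any policy can be made Gaussian without changing $X$, $m$, $a$ or $L$, and without increasing $\Delta$.

**Lemma 2.2 (Basic estimates).** Every policy satisfies
$$L(\pi)\ge0,\qquad\langle\ln^+\bar c\rangle\le C,\qquad\langle h\rangle\le C-\tfrac14\langle\tau(v+k)\rangle.$$

Appendix A contains the proof. For $K\ge1$, the inequality $1+a\le K(1+\frac4\tau)(1+\frac{\tau a}{4K})$ gives
$$\ln(1+a)\le\ln K+\frac{\tau a}{4K}+\ln\Big(1+\frac4\tau\Big).\tag{2.4}$$
Taking $K=N$, we obtain
$$\mathcal H(\pi)\le H_0+\tfrac{NT}2\ln N+CN-\tfrac18\langle\tau(v+k)\rangle.\tag{2.5}$$
Thus $V^\lambda<\infty$.

We also need a Gaussian *reference policy* $\pi^\circ$. Put $z_0=\kappa/(2+4T)$. Half of the wealth stays in the bank and finances consumption uniform on $[z_0,2z_0]$. Its balance stays above $z_0$. The other half follows $dZ=Z(r\,dt+dB^\circ)$, where $B^\circ$ is a new Brownian motion. Then $a^\circ=(Z/X^\circ)^2$, $\langle\ln^2a^\circ\rangle<\infty$ and $J^\lambda(\pi^\circ)>-\infty$.

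### 2.3. Cost of exploration

**Definition 2.3.** The cost of exploration is
$$\mathcal C(\lambda)=\lim_{\varepsilon\downarrow0}\ \sup\{L(\pi):\Delta(\pi)\le\varepsilon\}.$$

This extends the definition in [13] to problems where an optimizer is not known to exist. Put
$$\Psi(s)=N+2+\ln(1+s).$$

**Theorem 2.4 (Worst-case cost).** Consider a sequence of markets and temperatures with $T$ fixed and $|r|,|\theta|$ uniformly bounded. Assume that $\vartheta_+$ is at most a fixed multiple of $\vartheta_-$, and that $\lambda\le N^{-2}$. If
$$K=\Psi\big(\min\{1/\lambda,1/\vartheta_+\}\big)\to\infty,$$
then
$$\sup_{(U_1,U_2):\,S\le1}\mathcal C(\lambda)=(1+o(1))\,\frac{NT}2\,\lambda\ln K.$$
The same holds when the supremum is restricted to regular pairs.

The case $\theta\equiv0$ is included. There, for fixed $N$, the worst cost is asymptotic to $\frac{NT}2\lambda\ln\ln(1/\lambda)$. The proof is completed in Section 4.1.

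## 3. Analysis under general utility

Moving most of the wealth into a classical optimizer removes most of the loss. With a constant weight, however, the variance of the portfolio weights collapses whenever the exploring account is much poorer than the classical one. A fluctuating weight supplies variance in exactly those states.

**Lemma 3.1 (Mixing with a martingale weight).** For every policy $\pi$, every $\eta_0\in(0,\frac12]$ and every $w\in[0,1]$,
$$(1-\eta_0)L(\pi)+\frac{\lambda w}4\langle\tau v\rangle\le\Delta(\pi)+\lambda\Big[\frac N2\langle\ln(1+a)\rangle+(N+1)T\ln\frac1{\eta_0}+wT\ln\Big(2+\frac S\lambda\Big)+CN\Big].$$

*Proof.* We may assume $\Delta(\pi)<\infty$. Let $\varepsilon=\lambda/(2\lambda+S)$. By concavity,
$$V^{cl}(1-\varepsilon)\ge V^{cl}-2\varepsilon S\ge V^{cl}-2\lambda.$$
On the space of (2.2), take a classical strategy $(c^\flat,\varphi^\flat)$ with initial wealth $1-\varepsilon$ and utility at least $V^{cl}-3\lambda$. Deposit the remaining $\varepsilon$ in the bank, where it finances consumption at rate $\varepsilon'=\kappa\varepsilon/T$. Let $X^\flat\ge0$ be the sum of these two accounts.

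Take a Brownian motion $B'$ independent of everything else, and solve $d\eta=\eta(1-\eta)dB'$ from $\eta_0$. Then $\eta$ is a martingale in $(0,1)$, and Itô's formula gives
$$\mathbb E\ln\eta_t\ge\ln\eta_0-T/2,\qquad\mathbb E\ln(1-\eta_t)\ge-\ln2-T/2.$$

Set $X'=\eta X+(1-\eta)X^\flat$. Sample consumption as
$$c'=\eta c+(1-\eta)(c^\flat+\varepsilon'\mathbf e),$$
where $c$ is drawn from $\pi_t$ and $\mathbf e$ is an independent standard exponential variable. By the product rule, $X'$ is the wealth of the Gaussian policy $\pi'$ with this consumption law and with
$$m'X'=\eta Xm+(1-\eta)\varphi^\flat,\qquad a'X'^2=\eta^2\big[aX^2+(1-\eta)^2(X-X^\flat)^2\big].$$

We have $a'\le1+a$. Since $X'\le X+(1-\eta)|X-X^\flat|$, the Cauchy–Schwarz inequality also gives
$$a'\ge\eta^2\frac a{1+a}.\tag{3.1}$$
The entropy of an independent sum is at least that of each summand, so
$$h'\ge(1-w)(h+\ln\eta)+w\big(\ln\varepsilon'+\ln(1-\eta)\big).\tag{3.2}$$
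These bounds, together with $h'\le1+\ln\bar c'$ and $\langle\xi\bar c'\rangle\le1$, show that $\pi'$ is admissible.

Combining (2.3), (3.1), (3.2) and Lemma 2.2, we get
$$\mathcal H(\pi')\ge\mathcal H(\pi)-\frac N2\langle\ln(1+a)\rangle+(N+1)T\ln\eta_0+\frac w4\langle\tau v\rangle+wT\ln\varepsilon-CN.$$
Monotonicity, concavity and the independence of $\eta$ give
$$\mathcal U(\pi')\ge\eta_0\,\mathcal U(\pi)+(1-\eta_0)(V^{cl}-3\lambda).$$
The claim now follows from $J^\lambda(\pi')\le J^\lambda(\pi)+\Delta(\pi)$. ∎

For $K\ge3$ and a sufficiently large $C$, set
$$\Phi(K)=\frac{NT}2\ln K+(N+1)T\ln\ln K+CN.$$

**Theorem 3.2 (All markets).** Let $K=\Psi(S/\lambda)$. Every policy satisfies $L(\pi)\le\lambda\Phi(K)+2\Delta(\pi)$. In particular, $\mathcal C(\lambda)\le\lambda\Phi(K)$. If $\Delta(\pi)\le\lambda$, then also $\langle\tau v\rangle\le CK\ln K$.

*Proof.* Take $w=N/K$ in Lemma 3.1 and apply (2.4). This yields
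$$(1-\eta_0)L(\pi)+\frac{\lambda N}{8K}\langle\tau v\rangle\le\Delta(\pi)+\lambda\Big[\frac{NT}2\ln K+(N+1)T\ln\frac1{\eta_0}+CN\Big].$$
Both terms on the left are nonnegative. Choose $\eta_0=1/(2\ln K)$ and use $(1-\eta_0)^{-1}\le1+1/\ln K$. ∎

A nonzero risk premium removes all dependence on the utilities.

**Theorem 3.3 (Nonzero risk premium).** If $\vartheta_->0$, then for every utility pair and every $\lambda>0$,
$$\mathcal C(\lambda)\le\lambda\,\Phi\big(\Psi(1/\vartheta_-)\big).$$

Appendix B contains the proof.

**Corollary 3.4 (Convergence of the value).** For every fixed market and utility pair, as $\lambda\downarrow0$,
$$-O(\lambda)\le V^{cl}-V^\lambda\le(N+1)T\lambda\ln(1/\lambda)+O(\lambda).$$

*Proof.* The first inequality follows from $L\ge0$ and (2.5). For the second, apply Lemma 3.1 to $\pi^\circ$ with $w=0$ and $\eta_0=\lambda$, and substitute
$$\Delta(\pi^\circ)=V^\lambda-V^{cl}+L(\pi^\circ)-\lambda\mathcal H(\pi^\circ).\qquad ∎$$

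## 4. Lower bounds

The examples use the fact that a large portfolio entropy can be earned only while wealth is small.

**Lemma 4.1.** If $K\ge3$ and $\langle\tau a\rangle\le C_0K\ln K$, then
$$\langle\ln a\rangle\le\langle\mathbf 1_{\{X<1/K\}}\rangle\ln K+2T\ln\ln K+C+C_0.$$

*Proof.* Put $y=KX/(1+KX)$. The nonnegative process $\ln(1+KX)$ has drift
$$y(r+\theta\cdot m-k)-\tfrac12y^2v\le C-\tfrac12y^2a.$$
By localization, $\langle a\mathbf 1_{\{X\ge1/K\}}\rangle\le C\ln K$. Jensen's inequality then bounds $\langle\ln(1+a)\mathbf 1_{\{X\ge1/K\}}\rangle$ by $T\ln\ln K+C$. On $\{X<1/K\}$, use (2.4) with $K\ln K$ in place of $K$. ∎

### 4.1. Worst-case utilities

**Theorem 4.2.** Let $\lambda>0$, and suppose that one of the following holds:

- (a) $M=0$ and $K=N$;
- (b) $M\ge e^N$, $\vartheta_+M^3\le1$ and $K=\ln M$.

For large $K$, there are a regular pair with $0\le U_1,U_2\le\lambda(M^3+NT\ln K+1)$ and a policy $\hat\pi\in\Pi$ such that
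$$J^\lambda(\pi)\ge J^\lambda(\hat\pi)-\lambda\quad\Longrightarrow\quad L(\pi)\ge\Big(1-\frac{C\ln\ln K}{\sqrt{\ln K}}\Big)\frac{NT}2\lambda\ln K.$$

*Proof.* **The utilities.** Set
$$A=\tfrac{NT}2\big(\ln K-\sqrt{\ln K}\big),\qquad f(z)=M\min\{z,M^2\}+A\min\{z/\kappa,1\}.$$
Round the corners of $f$ to obtain a nonnegative, nondecreasing, concave $C^1$ function $\tilde f$ with $f-1\le\tilde f\le f$. With $f_0(z)=\sqrt z/(1+\sqrt z)$, the pair
$$U_1=\lambda f_0,\qquad U_2=\lambda(\tilde f+f_0)$$
is regular. Write $G=e^{\int_0^Tr\,dt}$ and $b=M\,\mathbb EG-T\ln(1+M)$. For a policy, define
$$F=M\,\mathbb E\min\{X_T,M^2\},\qquad D=1-\mathbb E\min\{X_T/\kappa,1\}.$$
Then
$$\big|\mathcal U(\pi)/\lambda-F-A(1-D)\big|\le C.\tag{4.1}$$

**The comparison policy.** Let $\hat\pi$ be Gaussian with $m=0$ and $a=K/T$, and with exponential consumption of mean $X/(1+MX)$. It belongs to $\Pi$ and has $0\le k\le1$.

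In case (a), $\mathbb E\ln X_t\ge-CN$, so $\langle h\rangle\ge-CN$.

In case (b), we have $\mathbb EX_t^2+\mathbb EX_t^{-1}\le Ce^K=CM$. Since $\bar c\le1/M$, also $\mathbb EX_T\ge\mathbb EG-C/M$. Therefore
$$F\ge M\,\mathbb EX_T-M^{-1}\mathbb EX_T^2\ge M\,\mathbb EG-C,$$
$$\langle h\rangle\ge-T\ln M-\langle(MX)^{-1}\rangle\ge-T\ln M-C.$$
In both cases,
$$J^\lambda(\hat\pi)/\lambda\ge H_0+b+\tfrac{NT}2\ln K-CN.\tag{4.2}$$

**A budget inequality.** We claim that every policy satisfies
$$F\le M\,\mathbb EG+C,\qquad F+\langle h\rangle\le b+C.\tag{4.3}$$
In case (a) this follows from Lemma 2.2.

In case (b), let $\tilde{\mathbb P}$ have density $\mathcal E(-\int\theta\cdot dW)_T$. The generator of $\alpha$ is unchanged under $\tilde{\mathbb P}$, and discounted wealth plus cumulative discounted consumption is a continuous nonnegative local martingale. Its product with the finite-variation martingale $\tilde{\mathbb E}[G\mid\mathcal F_t]$ is again a nonnegative local martingale. Thus
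$$\tilde{\mathbb E}\Big[X_T+\kappa\int_0^T\bar c\,dt\Big]\le\mathbb EG.$$
By Pinsker's inequality, $\mathbb P$ and $\tilde{\mathbb P}$ are within $C\vartheta_+$ in total variation. Apply this to $\min\{X_T,M^2\}+\kappa\int_0^T\min\{\bar c,1\}dt$, which is at most $M^2+T$. As $\vartheta_+M^3\le1$, we get
$$F+\kappa M\langle\min\{\bar c,1\}\rangle\le M\,\mathbb EG+C.$$
Finally,
$$h\le1+\ln\bar c\le\kappa M\min\{\bar c,1\}-\ln(\kappa M)+\ln^+\bar c.$$
Together with Lemma 2.2, this proves (4.3).

**The loss.** Suppose $J^\lambda(\pi)\ge J^\lambda(\hat\pi)-\lambda$. Use (2.3), Lemma 2.2, (2.4) with $K\ge N$, (4.1), (4.2) and the first part of (4.3). They give
$$\tfrac18\langle\tau a\rangle\le T\ln(1+M)+A+CN\le CK\ln K,$$
so Lemma 4.1 applies.

Since $\xi X$ is a supermartingale, Cauchy–Schwarz gives $\mathbb E[\sqrt{X_T}\mid\mathcal F_t]\le C\sqrt{X_t}$. It follows that
$$\mathbb P(X_t<1/K)\le D+CK^{-1/2}.$$
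The second part of (4.3) now yields
$$J^\lambda(\pi)/\lambda\le H_0+b+A(1-D)+\tfrac{NT}2D\ln K+CN\ln\ln K.$$
Comparing with (4.2), we find $(1-D)\sqrt{\ln K}\le C\ln\ln K$.

Keeping all wealth in the bank shows that $V^{cl}\ge\lambda(M\,\mathbb EG+A-1)$ for large $K$. By (4.1) and (4.3), $L(\pi)\ge\lambda(AD-C)$, which proves the claim. ∎

*Proof of Theorem 2.4.* Theorems 3.2 and 3.3 give the upper bound.

For the lower bound, let $M_0=\min\{1/\lambda,1/\vartheta_+\}^{1/4}$. If $M_0\ge e^N$, apply Theorem 4.2(b) with $M=M_0$. Otherwise apply Theorem 4.2(a). The parameter $\max\{N,\ln M_0\}$ used there is comparable to $K$.

It remains to check the normalization. The assumptions force $\lambda\to0$, and hence
$$S\le C\lambda(M_0^3+N\ln K+1)\to0.\qquad ∎$$

### 4.2. Power utility

The iterated logarithm also appears in the power family considered in [5].

**Theorem 4.3.** Fix a market with $r=0$ and $\theta=0$, and fix $\rho>0$ and $R>1$. Let
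$$U_1(t,c)=e^{-\rho t}\frac{c^{1-\gamma}}{1-\gamma},\qquad U_2(x)=\frac{x^{1-\gamma}}{1-\gamma},\qquad\gamma=\frac{NT}{2R}\,\lambda\ln\ln\frac1\lambda.$$
Then, as $\lambda\downarrow0$,
$$\mathcal C(\lambda)=\Big(\frac{\ln R}R+o(1)\Big)\frac{NT}2\,\lambda\ln\ln\frac1\lambda.$$
The same holds when policies are restricted to $\Pi$.

Appendix C contains the proof. Here $S\to1/2$, so the choice $R=e$ attains a fraction $1/e$ of the worst case.

### 4.3. Sharpness of the convergence rate

**Proposition 4.4.** If $r=0$ and $\theta=0$, there is a regular pair, independent of $\lambda$, such that
$$V^{cl}-V^\lambda=(N+1)T\lambda\ln(1/\lambda)+O\big(\lambda\ln\ln(1/\lambda)\big).$$

Appendix D contains the proof. Thus the constant in Corollary 3.4 cannot be lowered. Restricting the policies to $\Pi$ can only enlarge the gap.

## 5. Conclusion

The rate $\lambda\ln(1/\lambda)$ for the value extends from logarithmic utility to all concave utilities, and its constant doubles in the worst case. The linear law for the cost of exploration holds uniformly over utilities when the number of assets is fixed and the risk premium stays away from zero. Theorem 2.4 gives the exact rate at which it fails as the number of assets grows or the risk premium vanishes.

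Two questions remain open. The utilities in Theorems 4.2 and 4.3 depend on $\lambda$, and we do not know whether a fixed pair can have $\mathcal C(\lambda)/\lambda$ unbounded. Also, if $\theta$ vanishes in some regimes but not in others, Theorem 3.2 still applies, but we do not know when its iterated logarithm is necessary.

## Appendix A. Proof of Lemma 2.2

**The loss.** We may assume $\mathcal U(\pi)>-\infty$. Let $\nu_n$ be the minimum of $T-1/n$ and the first time at which $\int_0^t(\bar c+X^2v)ds$ reaches $n$. Follow $\pi$ until $\nu_n$, and then keep all wealth in the bank without consuming. Call the resulting wealth $X^n$.

In the representation (2.2), condition this strategy on the paths of $(W,\alpha)$. Adaptedness is preserved because $(W,\alpha)$ is Markov in the given filtration, and the $dB$ integral disappears. The result is a classical strategy.

Mix it, with weight $\delta$, with the riskless strategy that consumes $z_0$ and ends above $z_0$. Jensen's inequality gives
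$$V^{cl}\ge\big\langle U_1\big(t,(1-\delta)\bar c\,\mathbf 1_{\{t\le\nu_n\}}+\delta z_0\big)\big\rangle+\mathbb EU_2\big((1-\delta)X_T^n+\delta z_0\big).$$
Let $n\to\infty$ by Fatou's lemma, apply concavity, and let $\delta\downarrow0$. This gives $V^{cl}\ge\mathcal U(\pi)$.

**The entropy.** The second claim follows from $\ln^+\bar c\le\xi\bar c+|\ln\xi|$.

For the third, let
$$Y=\sup_{t<T}\int_0^t\Big(\sqrt v\,d\tilde W-\frac v8\,ds\Big).$$
The exponential martingale inequality gives $\mathbb P(Y>y)\le e^{-y/4}$. Since $\theta\cdot m\le2|\theta|^2+v/8$,
$$\ln X_t\le C+Y-\int_0^t(k+v/4)\,ds.$$
For $t<T'<T$,
$$h_t\le1+\ln k_t+\ln X_t\le\tfrac34(T'-t)k_t-\ln\big(\tfrac34(T'-t)\big)+\ln X_t.$$
Integrate over $[0,T']$, take expectations, and let $T'\uparrow T$. ∎

## Appendix B. Proof of Theorem 3.3

Write $\vartheta=\vartheta_-$ and $K=\Psi(1/\vartheta)$. Call a pair *smooth* if, uniformly in $t$, its utilities have two bounded continuous derivatives on $[0,\infty)$ and are constant for large $z$. Steps 1 and 2 treat smooth pairs. Step 1 is an approximate form of the first-variation argument behind the stochastic maximum principle.

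**Step 1: First variations.** Let $\pi$ run through a sequence of Gaussian policies with $\Delta(\pi)\to0$. By Theorem 3.2, $\langle\tau v\rangle$ is bounded. So is $\langle\ln^2(1+a)\rangle$, because
$$\ln(1+a)\le\sqrt{\tau a}+\ln(1+1/\tau).\tag{B.1}$$

Define
$$f_t=1+\frac1\lambda\int cU_1'(t,c)\,\pi_t,\qquad P_t=\mathbb E\Big[\int_t^Tf_s\,ds+\frac1\lambda X_TU_2'(X_T)\,\Big|\,\mathcal F_t\Big].$$
Then $P$ is a bounded supermartingale and $P\ge\tau$. Define $\zeta$ by $d[P,\tilde W]=P\zeta\,dt$. We claim that the $dt\otimes\mathbb P$-measures of the sets
$$E_1=\Big\{a\ge1,\ |m|<\frac{|\theta|aP}{2N}\Big\},\qquad E_2=\Big\{a\ge1,\ aP\ge4N,\ \zeta<\frac{\sqrt v}2\Big\}$$
tend to zero.

Fix $n$, and let $\chi$ be the indicator of $E_j\cap\{v\le n\}$. For small $\varepsilon>0$, define a Gaussian policy $\pi^\varepsilon$ with the same $\tilde W$ and the same law of $c/X$, as follows.

- For $j=1$, keep $v$ and replace $m$ by $m+\varepsilon\chi\theta$. Then $a^\varepsilon=a-2\varepsilon\chi\,\theta\cdot m+O(\varepsilon^2\chi)$. Put $D_t=\int_0^t\chi|\theta|^2ds$.
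- For $j=2$, keep $m$ and replace $\sqrt v$ by $\sqrt v-\varepsilon\chi$. Then $a^\varepsilon=a-2\varepsilon\chi\sqrt v+\varepsilon^2\chi$. Put $D_t=\int_0^t\chi(\sqrt v\,ds-d\tilde W)$.

In both cases $h^\varepsilon-h=\ln(X^\varepsilon/X)=\varepsilon D+O(\varepsilon^2)$. The utilities have bounded first and second derivatives in $\ln z$, so Taylor's formula gives
$$\frac{\Delta(\pi)}\lambda\ge\varepsilon\big(\langle Df\rangle+\mathbb E[D_TP_T]\big)+\frac N2\Big\langle\ln\frac{a^\varepsilon}a\Big\rangle-C_n\varepsilon^2,$$
where $C_n$ is independent of $\pi$ and $\varepsilon$.

Integrating $DP$ by parts turns the right side into $\varepsilon I_j-O(\varepsilon^2)$, where
$$I_1=\Big\langle\chi\Big(P|\theta|^2-\frac{N\theta\cdot m}a\Big)\Big\rangle\ge\frac{\vartheta^2}2\langle\chi\tau\rangle,$$
$$I_2=\Big\langle\chi\Big(P(\sqrt v-\zeta)-\frac{N\sqrt v}a\Big)\Big\rangle\ge\frac14\langle\chi\tau\rangle.$$
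Let $\Delta(\pi)\to0$ and then $\varepsilon\to0$. We get $\langle\chi\tau\rangle\to0$ for each $n$. Since $\langle\tau v\rangle$ is bounded, the claim follows.

**Step 2: The variance estimate.** For any bounded, increasing, concave $C^2$ function $g$ on $[0,\infty)$, Itô's formula gives
$$\tfrac12\big\langle-g''(P)P^2\zeta^2\big\rangle\le\sup g-\inf g.\tag{B.2}$$
Here we used that the drift and jump terms are nonpositive. We also used the Kunita–Watanabe inequality, by which the continuous quadratic variation of $P$ dominates $P^2\zeta^2dt$.

On $E=\{a\ge1,\ aP\ge4N\}\setminus(E_1\cup E_2)$ we have
$$4\zeta^2\ge v\ge a+\frac{\vartheta^2a^2P^2}{4N^2}.$$
Put $\bar P=1+\vartheta^{-2}$ and consider three regions.

- On $E\cap\{P\ge\bar P\}$, take $g(P)=-1/(1+P)$. There $-\frac12g''P^2\zeta^2\ge\zeta^2/(8P)\ge a^2/(128N^2)$. By (B.2) and Cauchy–Schwarz, this region contributes at most $CN$ to $\langle a\rangle$.
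- On $E\cap\{P<\bar P\}$, take $g(P)=\ln\frac{1+P}{2+\bar P+P}$. There $-g''P^2\ge\frac34\tau^2/(1+T)^2$. By (B.2), this region contributes at most $C\ln(2+\bar P)$ to $\langle\tau^2a\rangle$.
- Outside $\{a\ge1,\ aP\ge4N\}$, we have $\tau a\le T+4N$.

Hence $\langle\tau^2a\,\mathbf 1_{(E_1\cup E_2)^c}\rangle\le CK$.

Off $E_1\cup E_2$, use $\ln(1+a)\le\ln K+\tau^2a/K+\ln(1+\tau^{-2})$. On $E_1\cup E_2$, use Step 1 and Cauchy–Schwarz. This gives
$$\limsup\langle\ln(1+a)\rangle\le T\ln K+C.$$
Lemma 3.1 with $w=0$ and $\eta_0=1/(2\ln K)$ now proves the theorem for smooth pairs.

**Step 3: Approximation.** For a general pair $U$, set $U^\delta(z)=U((1-\delta)z+\delta z_0)$ in both components. We show that $V^{cl}$ and $V^\lambda$ for $U^\delta$ converge to those for $U$ as $\delta\downarrow0$.

The lower limits follow from $U^\delta\ge(1-\delta)U+\delta U(z_0)$. Mixing with the riskless strategy gives $V^{cl}[U^\delta]\le V^{cl}[U]$.

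For the remaining upper limit, let $\pi$ be Gaussian and $\delta$-optimal for $U^\delta$. Its utility is at most $V^{cl}[U]$, so its entropy is bounded below uniformly in $\delta$. By (2.5), $\langle\tau(v+k)\rangle$ is bounded. Hence $\ln X_t$ is bounded in $L^1$ for each $t<T$.

Form the Gaussian policy with $X'=(1-\delta)X+\delta X^\circ$ and $c'=(1-\delta)c+\delta c^\circ$, using independent exploration noise for $\pi^\circ$. Its $U$-utility is at least the $U^\delta$-utility of $\pi$, and $h'\ge h+\ln(1-\delta)$. Moreover,
$$a'X'^2=(1-\delta)^2aX^2+\delta^2a^\circ(X^\circ)^2.$$
Dropping the second term, or using Cauchy–Schwarz, we obtain
$$\ln\frac a{a'}\le\min\Big\{2\ln\Big(1+\frac{\delta X^\circ}{(1-\delta)X}\Big),\ \ln\Big(1+\frac a{a^\circ}\Big)\Big\}.$$
The first entry tends to zero in measure, and the second is bounded in $L^2$ by (B.1). So the loss of entropy is $o(1)$, which proves the convergence.

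Next, $U^\delta$ is bounded below. The values for $U^\delta(\min\{z,n\})$ therefore increase to those for $U^\delta$, by monotone convergence. Each truncated pair is a uniform limit of smooth pairs, by mollification.

**Step 4: Passage to the limit.** Let
$$\Gamma(\lambda)=\frac{V^\lambda-V^{cl}}\lambda=\sup_\pi\Big[\mathcal H(\pi)-\frac{L(\pi)}\lambda\Big].$$
For $\lambda<\mu$, test each supremum with a maximizing sequence for the other. This gives
$$\mathcal C(\lambda)\le\frac{\Gamma(\mu)-\Gamma(\lambda)}{1/\lambda-1/\mu}\le\mathcal C(\mu).$$
For smooth pairs, the middle term is at most $\mu\Phi(K)$. By Step 3 the same bound holds for every pair. Let $\mu\downarrow\lambda$. ∎

## Appendix C. Proof of Theorem 4.3

Write $p=1-\gamma$ and $K=\ln(1/\lambda)$. Fix $s>1/R$, and put $\mu=s\lambda$ and $z=sR$. Then $\frac{NT}2\mu\ln K=\gamma z$ and $\lambda\ln\ln K=o(\gamma)$. We first prove
$$V^{\mu}=\frac1p+\mu T\ln\lambda+\gamma(z-1-\ln z)+o(\gamma).\tag{C.1}$$

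The function $\psi_z(x)=\int_x^z(y-x)y^{-1-\gamma}dy$ is convex and nonnegative. As $\gamma\to0$, it converges to $z-x-x\ln(z/x)$, locally uniformly in $x\ge0$ and $z>0$. Taylor's formula and maximization over $c$ give
$$\frac{x^p}p=\frac{\gamma z^p}p+z^{-\gamma}x-\gamma\psi_z(x),\qquad U_1(t,c)\le z^{-\gamma}e^{-\rho t/2}c+\frac{\gamma z^p}pe^{-\rho t/(2\gamma)}.\tag{C.2}$$
Using (C.2) with $z=1$ and the budget constraint, we find $V^{cl}=1/p+O(\gamma^2)$.

**Lower bound in (C.1).** Let $\varepsilon=1/\ln K$ and $z'=z+\varepsilon$. Take the Gaussian feedback policy with $m=0$ and exponential consumption of mean $\lambda X/(\lambda+X)$. Let $a=K/T$ for $X\le z$ and $a=\varepsilon$ for $X\ge z'$, with linear interpolation in between. This policy belongs to $\Pi$.

We have $\mathbb EX_t^{-1}\le e^T/\lambda$ and $\mathbb P(X_t>z)\le1/z$. Therefore
$$\langle h\rangle\ge T\ln\lambda-C,\qquad\langle\ln a\rangle\ge T(1-1/z)\ln K-O(\ln\ln K),$$
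and so
$$\mu\mathcal H\ge\mu T\ln\lambda+\gamma(z-1)-o(\gamma).$$

For the utility, note that $X^{-\gamma}\bar c\le\lambda^p=O(\lambda)$. Itô's formula gives
$$\mathcal U\ge\frac1p\mathbb EX_T^p\ge\frac1p-\frac\gamma2\big\langle aX^p\mathbf 1_{\{X<z'\}}\big\rangle-o(\gamma).$$
Apply Itô's formula to the nonincreasing convex function $\psi(x)=\psi_{z'}(\min\{x,z'\})$. It yields
$$\tfrac12\big\langle aX^p\mathbf 1_{\{X<z'\}}\big\rangle\le\mathbb E\psi(X_T)-\psi(1)\le\psi(0)\,\mathbb E(1-X_T/z')^+-\psi(1).$$
Since $a=\varepsilon$ above $z'$, Gronwall's inequality gives $\mathbb E[((X_T-z')^+)^2]=O(\varepsilon)$. Also $\mathbb EX_T=1-O(\lambda)$. The right side therefore tends to $(z-1)-(z-1-\ln z)=\ln z$. This proves the lower bound.

**Upper bound in (C.1).** It suffices to consider policies at least as good as the preceding one. They have $\mathcal H\ge-O(K)$, so $\langle\tau a\rangle=O(K)$ by (2.5). With $q=T^{-1}\langle\mathbf 1_{\{X<1/K\}}\rangle$, Lemma 4.1 gives
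$$\tfrac N2\mu\langle\ln a\rangle\le\gamma zq+o(\gamma).\tag{C.3}$$

Use Jensen's inequality and apply (C.2) at $x=\mathbb E[X_T\mid\mathcal F_t]\le X_t$. Average over $t$, and use $\mathbb EX_T\le1-\langle\bar c\rangle$ and $\psi_z(1/K)\to z$. The result is
$$\mathcal U\le\frac1p+\gamma(z-1-\ln z)-\gamma zq-\langle\beta\bar c\rangle+o(\gamma),\qquad\beta_t=z^{-\gamma}(1-e^{-\rho t/2}).\tag{C.4}$$
Finally, $\mu h-\beta\bar c\le\mu\ln(\mu/\beta)$, and the right side integrates to $\mu T\ln\lambda+O(\lambda)$. Adding this to (C.3) and (C.4) proves (C.1), for both policy classes.

**The cost.** Let $\Delta(\pi)\le\lambda$. Then
$$(s-1)\,\mathcal U(\pi)=sJ^\lambda(\pi)-J^{s\lambda}(\pi)\ge sV^\lambda-V^{s\lambda}-s\lambda.$$
By (C.1),
$$(s-1)\frac{L(\pi)}\gamma\le(s-1)(1+\ln R)-\ln s+o(1).$$
Let $\lambda\to0$, and then let $s\to1$ from each side. We obtain $L(\pi)/\gamma\to\ln R$, uniformly over such policies. ∎

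## Appendix D. Proof of Proposition 4.4

Let $z_*=1/(1+T)$. Take $U_1(t,\cdot)=U_2=U$ regular, with $U'(z_*)=1$ and
$$|U'(z)-1|=\frac1{\ln(1/|z-z_*|)}\quad\text{near }z_*.$$
Put $\omega(z)=U(z_*)+z-z_*-U(z)\ge0$. Consuming at rate $z_*$ with no risky investment is classically optimal, and
$$L(\pi)\ge\Big\langle\int\omega(c)\,\pi\Big\rangle+\mathbb E\,\omega(X_T).$$

For small $\lambda$, monotonicity of $U'$ gives $|z-z_*|\le\lambda+\omega(z)\ln(1/\lambda)$ for all $z$. Let $\Delta(\pi)\le\lambda$ and $d=\lambda\ln^2(1/\lambda)$. By Theorem 3.2, for small $\lambda$,
$$\Big\langle\int|c-z_*|\,\pi\Big\rangle+\mathbb E|X_T-z_*|\le d.\tag{D.1}$$
The Laplace law maximizes entropy for a given absolute deviation. Hence $\langle h\rangle\le T\ln d+C$.

The process $Z_t=X_t+\int_0^t\bar c\,ds-1$ is a continuous local martingale that starts at zero and is bounded below. By (D.1), $\mathbb E|Z_T|\le d$. Optional sampling gives
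$$\mathbb P(\sup|Z|\ge y)\le2d/y.$$
Thus $\mathbb E\sup|Z|^{1/2}\le C\sqrt d$, and the Burkholder–Davis–Gundy inequality gives $\mathbb E\big([Z,Z]_T^{1/4}\big)\le C\sqrt d$. Since $[Z,Z]_T\ge\int_0^TaX^2dt$, Jensen's inequality yields
$$\big\langle\ln(1+aX^2/d^2)\big\rangle\le C.$$

Next, $X_t=z_*(1+\tau)+Z_t-\int_0^t(\bar c-z_*)ds$, so $\mathbb P(X_t<z_*/2)\le Cd$. On $\{X\ge z_*/2\}$ we use
$$\ln a\le2\ln d+C+\ln(1+aX^2/d^2).$$
On the complement we use $\langle\ln(1+a)\rangle=O(\ln\ln(1/\lambda))$, which follows from Theorem 3.2 and (2.4). Together these give
$$\langle\ln a\rangle\le2T\ln d+O(\ln\ln(1/\lambda)).$$

By (2.3), $\mathcal H(\pi)\le(N+1)T\ln\lambda+O(\ln\ln(1/\lambda))$. Since $V^\lambda\le V^{cl}+\lambda\mathcal H(\pi)+\lambda$, the gap is at least the stated one. Corollary 3.4 gives the reverse inequality. ∎
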